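# Worst-Case Optimal Stability of KL Divergence under Non-Gaussian Perturbations of a Gaussian Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the Kullback–Leibler (KL) divergence $\mathrm{KL}(P\Vert\mathcal N)$ can change when the Gaussian reference $\mathcal N$ is replaced by a non-Gaussian $R$ with $\mathrm{KL}(R\Vert\mathcal N)\le\epsilon$. For Gaussian $R$, the known optimal rate is $\sqrt\epsilon$. Let $P$ be log-concave with $\mathrm{KL}(P\Vert\mathcal N)\le K$, and let $\log(dR/d\mathcal N)$ have Hessian bounded by $\beta$. We prove that the worst-case change, over all dimensions, is
$$(1+o(1))\,\beta\sigma^2T\exp\bigl(-\sqrt{2\log(1/\epsilon)}/\sigma\bigr),$$
where $\sigma$ and $T$ are explicit functions of $K$. This decays more slowly than any power of $\epsilon$. We also find the exact asymptotics of the largest decrease when $R$ is unrestricted. The main ingredient is an asymptotically exact, dimension-free bound on the probability that a log-concave distribution gives to an event of small Gaussian measure.

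## I. Introduction

KL divergence is the usual measure of how far a distribution lies from a reference. It is not a metric, so two references that are close to each other can give very different values.

For Gaussian references this effect is well understood. Zhang *et al.* [1] and Xiao *et al.* [2] proved dimension-free relaxed triangle inequalities for three Gaussians. Pan *et al.* [3] let the first distribution $P$ be arbitrary with finite second moment. They showed that a Gaussian perturbation of KL size $\epsilon$ changes $\mathrm{KL}(P\Vert\mathcal N)$ by $O(\sqrt\epsilon)$, and that this rate is optimal.

In their application to out-of-distribution (OOD) detection, the true reference is only approximately Gaussian. Pan *et al.* replace it by its Gaussian fit and assume that this changes the divergence by at most some small $\eta$. They leave the estimation of $\eta$ open.

**Research Question.** *What replaces the $\sqrt\epsilon$ rate when the perturbed reference leaves the Gaussian family, and is there a rate that does not depend on the dimension?*

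We answer this question for log-concave $P$, including the leading constant. The contributions are as follows.

1. We find the largest probability that a log-concave $P$ with $\mathrm{KL}(P\Vert\mathcal N)\le K$ can give to an event of Gaussian measure $e^{-t^2/2}$. Over all dimensions it is $(T+o(1))e^{-t/\sigma}$ (Theorem 1).
2. We deduce the exact asymptotic modulus of stability of $\mathrm{KL}(P\Vert\cdot)$ at a Gaussian (Theorem 2 and Proposition 1).
3. We show how the rate depends on the class of $P$ (Corollary 1). For Gaussian $P$ it is a power of $\epsilon$, whose exponent falls below $1/2$ once $K>(1-\log2)/2$. For unrestricted $P$ the worst-case change does not tend to zero.

Section II discusses earlier work, and Section III sets up the problem. Section IV contains the results, Section V illustrates them numerically, and Section VI concludes. The lemmas and Corollary 1 are proved in the appendices.

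## II. Related Work

**Stability of KL Divergence.** The results in [1]–[3] need both references to be Gaussian. Weak triangle inequalities [4] allow general references, but require closeness in a Rényi divergence of order above one. Polyanskiy and Wu [5] perturb the first argument and keep a regular reference fixed. Lee and Ma [6] compare divergences between Gaussian mixtures with dimension-free constants. None of these gives a modulus in the present setting.

**Log-Concave Distributions.** The closest precedent for Theorem 1 is an estimate of Meckes and Meckes [7, proof of Proposition 7]. For isotropic log-concave $P$ on $\mathbb R^d$, they show that $\log(dP/d\mathcal N)$ exceeds $s$ with $P$-probability at most $e^{-c\sqrt s}$, provided $s\ge Cd\log(d+1)$. Marsiglietti and Pandey [8] extend this approach to convex measures. Under a KL constraint, Theorem 1 removes the dimension and identifies the best $c$.

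Milman's stability theorem for the Cheeger constant [9, Theorem 5.5] gives dimension-free tails for Lipschitz functions under $P$. It does not directly control arbitrary events.

**Techniques.** We use the localization method of Lovász and Simonovits [10], in the form due to Fradelizi and Guédon [11]. Lemma 4 is modeled on its use for Remez-type inequalities [12], [13]. A related Gaussian deviation bound for convex functions appears in [14]. Our extremal density resembles a one-sided Huber density [15], but its logarithm has a corner. The positivity of (2) below is Birnbaum's inequality for the Mills ratio [16].

## III. Background and Research Problem

KL divergence is invariant under invertible affine maps, so we take $\mathcal N$ to be the standard Gaussian on $\mathbb R^d$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For an interval $I$, let $\gamma_I$ be the standard normal law conditioned on $I$. If $I$ is a point, $\gamma_I$ is a point mass.

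Fix $K,\beta>0$. Let $\mathcal P_K$ be the class of log-concave distributions, in any dimension, with $\mathrm{KL}(P\Vert\mathcal N)\le K$. For $R\ll\mathcal N$, put $L=\log(dR/d\mathcal N)$ and
$$\Delta(P,R)=\mathrm{KL}(P\Vert\mathcal N)-\mathrm{KL}(P\Vert R)=\mathbb E_P[L].\tag{1}$$
We use two one-sided curvature conditions.

- **(C+)** $L-\beta\|x\|^2/2$ is concave, with the value $-\infty$ allowed. Every log-concave $R$ satisfies this with $\beta=1$.
- **(C−)** $L+\beta\|x\|^2/2$ is finite and convex. Any distribution convolved with $\mathcal N(0,s^2I_d)$, $s<1$, satisfies this with $\beta=s^{-2}-1$.

Together they say that $\nabla L$ is $\beta$-Lipschitz. The problem is to find the extreme values of $\Delta(P,R)$ over $P\in\mathcal P_K$ and $\mathrm{KL}(R\Vert\mathcal N)\le\epsilon$.

Constants $c,C$ and all $o(\cdot)$ and $O(\cdot)$ terms may depend on $K$ and $\beta$, but never on $d$. We repeatedly use the Donsker–Varadhan inequality $\mathbb E_Pg\le\mathrm{KL}(P\Vert\nu)+\log\mathbb E_\nu e^g$.

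## IV. Theoretical Result

**Overview.** By (1), it suffices to estimate the $P$-probabilities of the level sets of $L$. Lemma 4 bounds their Gaussian measure, and Theorem 1 converts Gaussian measure into $P$-probability. Both reduce to one dimension through Lemma 3. Lemmas 1 and 2 identify the worst $P$.

### A. Preliminary Lemmas

**Lemma 1.** *There is a unique $\sigma>0$ such that, with $\lambda=1/\sigma$ and $a=\lambda-\sigma$,*
$$\bar\Phi(a)-\sigma\varphi(a)=1-e^{-K}=:\kappa.\tag{2}$$
*Define*
$$w(x)=\tfrac12(x-a)_+^2-\sigma(x-a)_+,\qquad T=\frac{\sigma e^{K}}{\sqrt{2\pi}}\exp\Bigl(\frac{\sigma^{-2}-\sigma^2}{2}\Bigr).$$
*Then $e^{K+w}\varphi$ is the density of a log-concave distribution $P_*$ on $\mathbb R$. It satisfies $\mathrm{KL}(P_*\Vert\mathcal N)=K$ and $P_*(X>x)=Te^{-\lambda x}$ for $x\ge a$.*

The symbols $\sigma,\lambda,a,\kappa,w,T$ keep these meanings throughout. The next lemma says that $P_*$ is the cheapest way to produce an exponential tail of rate $\lambda$, even if the Gaussian may be truncated.

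**Lemma 2.** *Let $b\in[-\infty,\infty)$, and let $P$ be a distribution on $(b,\infty)$ such that $e^{\lambda x}P(X>x)$ is nondecreasing. Then $\mathrm{KL}(P\Vert\gamma_{(b,\infty)})\ge K$. Equality holds only if $b=-\infty$ and $P=P_*$.*

**Lemma 3 (Localization).** *Let $u_1,u_2:\mathbb R^d\to\mathbb R$ be upper semicontinuous and $\mathcal N$-integrable, with positive means. Then there are a point $x_0$, a unit vector $\xi$ and a compact interval $I$ such that*
$$\int u_1(x_0+x\xi)\,d\gamma_I(x)\ge0,\qquad\int u_2(x_0+x\xi)\,d\gamma_I(x)>0.$$

**Lemma 4.** *Let $F:\mathbb R^d\to[-\infty,\infty)$ with $F-\beta\|x\|^2/2$ concave. Suppose that $\mathcal N(|F|\ge s)<\bar\Phi(t)$ for some $s>0$ and $t\ge2$. Then for all $u\ge0$,*
$$\mathcal N\bigl(F>h(u)\bigr)\le2\bar\Phi(t+u),$$
*where*
$$h(u)=\frac\beta2\Bigl(u+\frac{10}t\Bigr)^2+s\bigl(49+12(t+1)u+6u^2\bigr).$$

The proofs of Lemmas 1–4 are in Appendix A.

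### B. Bounded KL Divergence Controls Gaussian-Rare Events

Put $\theta(t)=t^{-1}\exp(t^2/2-\lambda t)$. The following one-dimensional statement is proved in Appendix B.

**Lemma 5.** *Let $t_k\to\infty$, let $I_k$ be nondegenerate compact intervals, and let $f_k$ be the density of $\gamma_{I_k}$. Let $P_k$ have a log-concave density $p_k$ on $I_k$, with $D_k=\mathrm{KL}(P_k\Vert\gamma_{I_k})\le K$. Put $E_k=\{p_k>\theta(t_k)f_k\}$, and suppose that $\inf_ke^{\lambda t_k}P_k(E_k)>0$. Then, along a subsequence,*
$$D_k\to K\qquad\text{and}\qquad P_k(E_k)\le(T+o(1))e^{-\lambda t_k}.$$

**Theorem 1.** *For $t\ge0$, let $\Pi(t)$ be the supremum of $P(A)$ over all dimensions, all $P\in\mathcal P_K$, and all Borel sets $A$ with $\mathcal N(A)\le e^{-t^2/2}$. Then*
$$\Pi(t)=(T+o(1))\,e^{-t/\sigma}\qquad(t\to\infty).$$

*Proof.* The lower bound follows from $P=P_*$ and $A=(t,\infty)$.

Suppose that the upper bound fails. Then for some $\delta>0$ there is a sequence $t\to\infty$ with admissible $P,A$ such that $P(A)>(T+2\delta)e^{-\lambda t}$.

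**Step 1. Smoothing.** Run the Ornstein–Uhlenbeck semigroup on $P$ for a short time $s$. This preserves log-concavity, multiplies $\mathrm{KL}(P\Vert\mathcal N)$ by at most $e^{-2s}$, and moves $P$ arbitrarily little in total variation. So we may assume that $\ell=\log(dP/d\mathcal N)$ is finite and continuous and that $\mathrm{KL}(P\Vert\mathcal N)<K$.

**Step 2. Localizing.** Let $\theta'=e^{K+1}\theta(t)$. We have
$$P(A)\le\theta'\mathcal N(A)+\mathbb E_{\mathcal N}(e^\ell-\theta')_+,\qquad\theta'\mathcal N(A)=o(e^{-\lambda t}).$$
Hence, for large $t$, the functions
$$u_1=(K+1-\ell)e^\ell-1,\qquad u_2=(e^\ell-\theta')_+-(T+\delta)e^{-\lambda t}$$
have positive Gaussian means. Apply Lemma 3 and restrict $\ell$ to the resulting line. Put
$$m=\int e^\ell\,d\gamma_I,\qquad\tilde P=m^{-1}e^\ell\gamma_I,\qquad D=\mathrm{KL}(\tilde P\Vert\gamma_I).$$
The distribution $\tilde P$ is log-concave, because $\ell(x)-x^2/2$ is concave on the line.

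**Step 3. Reaching a contradiction.** The inequality for $u_1$ reads $m(K+1-D-\log m)\ge1$, that is,
$$K-D\ge\log m+1/m-1\ge0.\tag{3}$$
Thus $D\le K$ and $m\le e^{K+1}$. Since $\theta'>e^{K+1}$ for large $t$, the inequality for $u_2$ shows that $I$ is not a point. It also gives
$$m\,\tilde P\bigl(d\tilde P/d\gamma_I>\theta(t)\bigr)>(T+\delta)e^{-\lambda t}.\tag{4}$$
So Lemma 5 applies. Along a subsequence $D\to K$, and then (3) forces $m\to1$. The left side of (4) is therefore at most $(T+o(1))e^{-\lambda t}$, a contradiction. ∎

**Remark 1.** Since $\mathcal N(\ell>t^2/2)\le e^{-t^2/2}$, the expectation $\mathbb E_P\exp(c\sqrt{2\ell_+})$ is bounded on $\mathcal P_K$ for every $c<1/\sigma$. At $c=1/\sigma$ it is infinite for $P_*$.

### C. Optimal Stability Theorem

Write
$$\tau=\sqrt{2\log(1/\epsilon)},\qquad B(\epsilon)=Te^{-\tau/\sigma}.$$

**Theorem 2.** *Let $P\in\mathcal P_K$ and $\mathrm{KL}(R\Vert\mathcal N)\le\epsilon$. The following hold as $\epsilon\to0$, uniformly in $d$, $P$ and $R$.*

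*(a) For every such $R$,*
$$\mathrm{KL}(P\Vert R)\ge\mathrm{KL}(P\Vert\mathcal N)-(1+o(1))\,\sigma\tau B(\epsilon).$$
*(b) If $R$ satisfies (C+), then*
$$\mathrm{KL}(P\Vert R)\ge\mathrm{KL}(P\Vert\mathcal N)-(1+o(1))\,\beta\sigma^2B(\epsilon).$$
*(c) If $R$ satisfies (C−), then*
$$\mathrm{KL}(P\Vert R)\le\mathrm{KL}(P\Vert\mathcal N)+(1+o(1))\,\beta\sigma^2B(\epsilon).$$

*Proof.* Let $F=L$ in (a) and (b), and $F=-L$ in (c). By (1), it suffices to bound $\mathbb E_PF_+=\int_0^\infty P(F>s)\,ds$.

**Step 1. Bounding the Gaussian measure of level sets.** Squared Hellinger distance is at most KL divergence, so $\mathbb E_{\mathcal N}(e^{L/2}-1)^2\le\epsilon$. Markov's inequality and $(1-e^{-1/2})^2>1/7$ give
$$\mathcal N(|L|\ge s)\le\frac{7\epsilon}{s^2}\quad(0<s\le1),\qquad\mathcal N(L>s)\le7\epsilon e^{-s}\quad(s\ge1).\tag{5}$$

**Step 2. Discarding small levels.** Theorem 1 gives $\Pi(t)\le Ce^{-\lambda t}$ for all $t\ge0$. For $M\ge1$,
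$$\sqrt{(\tau^2-2\log M)_+}\ge\tau-\frac{2\log M}{\tau}.$$
Hence $\mathcal N(A)\le M\epsilon$ implies $P(A)\le CM^{2\lambda/\tau}B(\epsilon)$. Take $M=7/s^2$ and $\tau\ge8\lambda$. Then $P(|L|>s)\le Cs^{-1/2}B(\epsilon)$ for $s\le1$, and so
$$\int_0^\delta P(|L|>s)\,ds\le C\sqrt\delta\,B(\epsilon)\qquad(0<\delta\le1).\tag{6}$$

**Step 3. Proving (a).** Let $\tau_1=\sqrt{\tau^2-2\log7}=\tau-o(1)$. By (5), (6) and Theorem 1,
$$
\begin{aligned}
\mathbb E_PL_+&\le CB(\epsilon)+\int_0^\infty\Pi\Bigl(\sqrt{\tau_1^2+2s}\Bigr)ds\\
&=CB(\epsilon)+(T+o(1))\int_{\tau_1}^\infty te^{-\lambda t}\,dt=(1+o(1))\,\sigma\tau B(\epsilon).
\end{aligned}
$$

**Step 4. Proving (b) and (c).** In both cases $F-\beta\|x\|^2/2$ is concave. Take $s=\tau^{-2}$ and define $t$ by $\bar\Phi(t)=8\epsilon\tau^4$. Then $t=\tau+O(\tau^{-1}\log\tau)$. By (5), Lemma 4 applies. Since $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, it yields
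$$\mathcal N\bigl(F>h(u)\bigr)\le e^{-(t+u)^2/2},\qquad h(0)=o(1),\qquad h'(u)=\beta u+o(1)(1+u),\tag{7}$$
uniformly in $u\ge0$. Apply (6) with $\delta=h(0)$, and Theorem 1 above that level:
$$
\begin{aligned}
\mathbb E_PF_+&\le o(B(\epsilon))+\int_0^\infty\Pi(t+u)h'(u)\,du\\
&=(1+o(1))B(\epsilon)\int_0^\infty\beta ue^{-\lambda u}\,du=(1+o(1))\,\beta\sigma^2B(\epsilon).\qquad∎
\end{aligned}
$$

**Tightness.** All three constants are attained in dimension one.

**Proposition 1.** *Each bound in Theorem 2 is asymptotically attained with $P=P_*$. In (b) and (c), $R$ can be chosen to satisfy both (C+) and (C−). Without (C−), $\mathrm{KL}(P_*\Vert R)$ can be infinite for every $\epsilon>0$.*

*Proof.* Put $\tau'=\tau+\tau^{-1/2}$ and $y=(x-\tau')_+$. Let $R$ have density $Z^{-1}e^{g}\varphi$, where for the three parts we take
$$\text{(a) }g=\tau'y,\qquad\text{(b) }g=\int_0^y\min(\beta v,\tau')\,dv,\qquad\text{(c) }g=-\beta y^2/2.$$
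In (b) and (c), $g'$ is $\beta$-Lipschitz. In all cases $g\le\tau'y$, so $(1+e^g)\varphi\le2\varphi(\tau')e^{-y^2/2}$ for $x\ge\tau'$. Since $\varphi(\tau')\le\epsilon e^{-\sqrt\tau}$,
$$\int_{\tau'}^\infty(1+x^2+|g|)(1+e^g)\varphi\,dx=o(\epsilon).\tag{8}$$
It follows that $Z=1+o(\epsilon)$, that $\mathrm{KL}(R\Vert\mathcal N)=o(\epsilon)$, and that $\Delta(P_*,R)=\mathbb E_{P_*}g+o(\epsilon)$.

Now $P_*(X>\tau')=(1+o(1))B(\epsilon)$. Conditionally on this event, $y$ is exponential with mean $\sigma$. The conditional means of $g$ are therefore $\sigma\tau'$, $\beta\sigma^2-o(1)$ and $-\beta\sigma^2$, as required.

For the last claim, let $R=\gamma_{(-\infty,b)}$ with $b$ large. ∎

**Remark 2.** The upper bounds use only the squared Hellinger distance, and multiplying $\epsilon$ by a constant does not affect them. By (8), the examples also have reverse KL divergence and total variation $o(\epsilon)$. The same exact asymptotics therefore hold when closeness of $R\ll\mathcal N$ is measured by any of these three quantities.

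### D. Corollaries

**1) Dependence on the Class of $P$.** For a class of distributions, let $\Omega(\epsilon)$ be the supremum of $|\Delta(P,R)|$. It is taken over all dimensions, all $P$ in the class with $\mathrm{KL}(P\Vert\mathcal N)\le K$, and all $R$ satisfying (C+), (C−) and $\mathrm{KL}(R\Vert\mathcal N)\le\epsilon$. Let $W>1$ solve $W-1-\log W=2K$.

**Corollary 1.** *As $\epsilon\to0$:*

| Class of $P$ | $\Omega(\epsilon)$ |
|---|---|
| Gaussian, $K<(1-\log2)/2$ | $\Theta(\sqrt\epsilon)$ |
| Gaussian, $K\ge(1-\log2)/2$ | $\epsilon^{1/W+o(1)}$ |
| Log-concave | $(1+o(1))\,\beta\sigma^2B(\epsilon)$ |
| All distributions | $\beta K+o(1)$ |

The proof is in Appendix C.

**2) The Gaussian Proxy Error.** In the setting of [3], $R$ is the law of the in-distribution representations, $P$ is the law of the OOD representations, and $\mathcal N_0$ is the Gaussian prior. Let $\widehat R$ be the Gaussian with the mean and covariance of $R$.

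**Corollary 2.** *Suppose that $\mathrm{KL}(R\Vert\mathcal N_0)\le\epsilon$, and that $R$ satisfies (C+) and (C−) in coordinates where $\widehat R$ is standard. If $P$ is log-concave and $\mathrm{KL}(P\Vert\widehat R)\le K$, then*
$$\bigl|\mathrm{KL}(P\Vert R)-\mathrm{KL}(P\Vert\widehat R)\bigr|\le(1+o(1))\,\beta\sigma^2B(\epsilon).$$

*Proof.* The Gaussian $\widehat R$ minimizes $\mathrm{KL}(R\Vert\cdot)$ among Gaussians, so $\mathrm{KL}(R\Vert\widehat R)\le\epsilon$. Apply Theorem 2 with $\mathcal N=\widehat R$. ∎

A proxy error of this size does occur. In example (c) of Proposition 1, (8) shows that $R$ has mean $o(\epsilon)$ and variance $1+o(\epsilon)$. Hence $\mathrm{KL}(P_*\Vert\widehat R)=K+o(\epsilon)$. Essentially the whole change is then proxy error, and it far exceeds the $O(\sqrt\epsilon)$ Gaussian term bounded in [3].

## V. Numerical Illustration and Discussion

Take $P=P_*$ and $R\propto e^{-(x-\tau)_+^2/2}\varphi$, so that $\beta=1$. The normalizing constant lies in $[1-\epsilon/2,1]$. Therefore $\mathrm{KL}(R\Vert\mathcal N)\le\epsilon$, and for $\tau\ge a$ the change $|\Delta|$ equals $\sigma^2B(\epsilon)$ up to an error of at most $\epsilon$. The table evaluates these closed forms.

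| $\sigma$ | $K$ | $T$ | Change at $\epsilon=10^{-6}$ | Change at $\epsilon=10^{-12}$ |
|---|---|---|---|---|
| 1 | 0.107 | 0.444 | 0.0023 | 0.00026 |
| 2 | 1.121 | 0.376 | 0.108 | 0.037 |
| 3 | 3.270 | 0.370 | 0.577 | 0.279 |

Here $R$ is within $\epsilon$ of $\mathcal N$ in total variation. No normality test using $o(1/\epsilon)$ samples can detect the perturbation.

**Discussion.** The results have two limitations. First, the $o(1)$ terms are uniform in the dimension, but they come from a compactness argument and are not explicit. Second, OOD representations need not be log-concave. Since (1) is linear in $P$, Theorem 2 extends unchanged to mixtures of members of $\mathcal P_K$. The last row of Corollary 1 shows that some restriction on $P$ is unavoidable.

## VI. Conclusion

Outside the Gaussian family, a perturbation of KL size $\epsilon$ can change $\mathrm{KL}(P\Vert\mathcal N)$ by more than any power of $\epsilon$. For log-concave $P$ and perturbations of bounded curvature, the change still tends to zero uniformly in the dimension. Its exact worst-case size is $(1+o(1))\beta\sigma^2Te^{-\sqrt{2\log(1/\epsilon)}/\sigma}$, and a one-dimensional example attains it.

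## Appendix A. Proofs of the Preliminary Lemmas

For a distribution $P$ on $\mathbb R$, let $\mathsf h(P)$ be its differential entropy, and put
$$G(x)=P(X>x),\qquad S(x)=\tfrac12\mathbb E_P(X-x)_+^2=\int_0^\infty yG(x+y)\,dy.$$
Then $-S'(x)=\mathbb E_P(X-x)_+$, and hence
$$\mathbb E_Pw=S(a)+\sigma S'(a).\tag{9}$$

### A. Proof of Lemma 1

As a function of $\sigma$, the left side of (2) has derivative $\sigma^2\varphi(a)>0$. It tends to $0$ as $\sigma\to0$ and to $1$ as $\sigma\to\infty$. So $\sigma$ exists and is unique.

Since $a+\sigma=\lambda$, we have $e^{w(x)}\varphi(x)=\varphi(a)e^{-\lambda(x-a)}$ for $x\ge a$. Therefore
$$\int e^w\varphi=\Phi(a)+\sigma\varphi(a)=1-\kappa=e^{-K}.\tag{10}$$
The density is log-concave because $a<\lambda$. Its tail for $x\ge a$ is $e^K\sigma\varphi(a)e^{-\lambda(x-a)}=Te^{-\lambda x}$. By (9), $\mathbb E_{P_*}w=0$, so $\mathrm{KL}(P_*\Vert\mathcal N)=K$. ∎

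### B. Proof of Lemma 2

We may assume that the divergence $D$ is finite. Then $P$ has a density and a finite second moment. Integrating $G(x+y)\ge e^{-\lambda y}G(x)$ first in $y$ and then in $x$ gives
$$\mathbb E_P(X-x)_+\ge\sigma G(x),\qquad S(x)\ge\sigma\,\mathbb E_P(X-x)_+.\tag{11}$$

**Case 1: $b\le a$.** Let $P'$ be $P_*$ conditioned on $(b,\infty)$. By (10), $\int_b^\infty e^w\varphi=\bar\Phi(b)-\kappa$. Hence
$$D=\mathrm{KL}(P\Vert P')+\mathbb E_Pw-\log\bigl(1-\kappa/\bar\Phi(b)\bigr).$$
By (9) and (11), $\mathbb E_Pw\ge0$. The last term is at least $K$, with equality only for $b=-\infty$. So $D\ge K$, and equality forces $b=-\infty$ and $P=P_*$.

**Case 2: $b>a$.** Let $M=\bar\Phi/\varphi$ and $\mu=\mathbb E_P(X-b)$. By (11), $\mu\ge\sigma$ and $S(b)\ge\sigma\mu$. The maximum entropy bound on a half-line gives $\mathsf h(P)\le1+\log\mu$. Thus
$$
\begin{aligned}
D&=-\mathsf h(P)+S(b)+b\mu+\log M(b)\\
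&\ge\bigl(\lambda\mu-1-\log(\lambda\mu)\bigr)+(b-a)\mu+\log(\lambda M(b))\\
&\ge(b-a)\sigma+\log(\lambda M(b)).
\end{aligned}
$$
The function $M(x)=\int_0^\infty e^{-xy-y^2/2}dy$ is log-convex. By (2), $M(a)>\sigma$, so $(\log M)'(a)=a-1/M(a)>-\sigma$. Therefore
$$D\ge\log(\lambda M(a))=-\log\bigl(1-\kappa/\bar\Phi(a)\bigr)>K.\qquad∎$$

### C. Proof of Lemma 3

We use the following theorem of [11]. Let $g_1,g_2$ be upper semicontinuous on a compact convex set. Among log-concave probability measures $\mu$ on that set with $\int g_1d\mu\ge0$, the maximum of $\int g_2d\mu$ is attained at a point mass or at a measure with log-affine density on a segment.

Let $n$ be the density of $\mathcal N$, and take $g_i=u_in$ on a ball so large that both integrals are positive. The uniform measure on the ball is admissible, so the maximum is positive. Along a segment parametrized by arc length, $n$ times a log-affine function is proportional to a shifted standard normal density. Translating the parameter gives $\gamma_I$. ∎

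### D. Proof of Lemma 4

Put $p=\bar\Phi(t)<1/20$.

**Step 1. Reducing to an interval.** Write $F=\beta\|x\|^2/2-V$. After a change on a null set, the convex function $V$ is lower semicontinuous. For large $k$, the functions $V_k(x)=\inf_y\{V(y)+k\|x-y\|\}$ are finite and convex, and they increase to $V$. The corresponding $F_k$ decrease to $F$ and eventually satisfy $\mathcal N(|F_k|>s)<p$. So it suffices to treat continuous $F$ with $\mathcal N(|F|>s)<p$.

If the conclusion fails, then $\mathcal N(F\ge h_1)>2\bar\Phi(t+u)$ for some $h_1>h(u)$. Apply Lemma 3 to $p-\mathbf 1_{\{|F|>s\}}$ and $\mathbf 1_{\{F\ge h_1\}}-2\bar\Phi(t+u)$. On the resulting line,
$$\gamma_I(|F|>s)\le p,\qquad\gamma_I(F>h(u))>2\bar\Phi(t+u).\tag{12}$$
The interval $I$ is not a point, because $h(u)>s$.

**Step 2. Comparing quantiles.** Let $f$ and $G$ be the density and survival function of $\gamma_I$. Put $J=f\circ G^{-1}$ and $J_0=\varphi\circ\bar\Phi^{-1}$. With $Z=\int_I\varphi$ and $q=\bar\Phi(\max I)\le1-Z$, we have $J(v)=J_0(q+Zv)/Z$. Since $J_0$ is concave and nonnegative, $J$ is concave and $J\ge J_0$.

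Fix $x$ with $\bar\Phi(t+u)\le G(x)\le1/2$. Set $v=\max(G(x),p)$, $z=G^{-1}(v)$ and $\rho=p/J(v)$. Since $J_0$ increases on $(0,1/2]$, we have $\rho\le p/J_0(p)\le1/t$.

Either $x=z$, or $v=p$ and $x-z=\int_{G(x)}^pdv'/J(v')$. In that integral, use $J\ge J_0$ and $J(v')\ge v'J(p)/p$. In both cases,
$$x-z\le u,\qquad\frac{x-z}\rho\le\log\frac{\bar\Phi(t)}{\bar\Phi(t+u)}\le(t+1)u+\frac{u^2}2.\tag{13}$$
The last inequality follows from $\varphi(y)/\bar\Phi(y)\le y+1$ for $y\ge0$.

**Step 3. Extrapolating from two points.** By (12), there are points $x_1<x_2<z$ with $|F(x_i)|\le s$ and
$$G(x_2)\in(v,v+2p),\qquad G(x_1)\in(v+3p,v+5p).$$
On $[v,v+5p]$, concavity gives $J(v)/2\le J\le6J(v)$. Hence
$$z-x_2\le4\rho,\qquad z-x_1\le10\rho,\qquad x_2-x_1\ge\rho/6.$$
The function $F(y)-\frac\beta2(y-x_1)(y-x_2)$ is concave. Together with (13), this gives
$$F(x)\le s+2s\,\frac{x-x_2}{x_2-x_1}+\frac\beta2(x-x_1)^2\le h(u).$$
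The same argument applies to the left half of $\gamma_I$. Thus $\gamma_I(F>h(u))\le2\bar\Phi(t+u)$, contradicting (12). ∎

## Appendix B. Proof of Lemma 5

We use four standard facts about a log-concave density $p$ on $\mathbb R$ with mode $x_0$ and maximum $p_{\max}$.

- (F1) $\mathsf h(P)\le1-\log p_{\max}$ [18].
- (F2) $p(x)\le p_{\max}\exp(1-p_{\max}|x-x_0|)$. This follows by integrating the log-linear interpolant between $x_0$ and $x$.
- (F3) For every $z$, $P(|X-z|\ge y)\le C\exp(-cy/\mathbb E|X-z|)$, with absolute constants [17].
- (F4) The functions $G$, $1-G$ and $S$ are log-concave, as convolutions of log-concave functions.

We omit the index $k$ where possible and take $k$ large.

**Step 1. Excluding degenerate intervals.** Let $z$ be the point of $I$ nearest to $0$, so that $f_{\max}=f(z)$. Then $f_{\max}\ge\max(|z|,1/3)$. Indeed, $f_{\max}\ge\varphi(0)$ if $z=0$, and $f_{\max}\ge\varphi(z)/\bar\Phi(|z|)$ otherwise.

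By (F1), $K\ge D\ge\log(p_{\max}/f_{\max})-1$. By (F2) for $f$, we have $\int e^{f_{\max}|x-z|/2}d\gamma_I\le4e$. The Donsker–Varadhan inequality then gives $\mathbb E_P|X-z|\le C/f_{\max}$. With (F3), we obtain
$$p_{\max}\le e^{K+1}f_{\max},\qquad P(|X-z|\ge y)\le Ce^{-cf_{\max}y}.\tag{14}$$

Put $t'=t-\lambda-1$. For $x\in E$,
$$x^2-z^2=2\log\frac{f_{\max}}{f(x)}\ge2\log\theta(t)-2K-2\ge t'^2.\tag{15}$$
With $y=|x-z|$, the left side is at most $y^2+2f_{\max}y$. Hence $y\ge t/2$ or $f_{\max}y\ge t^2/8$. By (14),
$$P(E)\le C\exp\bigl(-c\min(f_{\max}t,\,t^2)\bigr).$$
Since $e^{\lambda t}P(E)$ is bounded below, $f_{\max}$ is bounded along the sequence, and so are $z$ and $p_{\max}$. By (14), the $P_k$ have uniformly exponential tails.

By (15), $E\subset\{|x|\ge t'\}$. Reflecting where necessary, we may assume that $e^{\lambda t'}G(t')$ is bounded below. In particular, the right endpoint of $I$ tends to $\infty$.

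**Step 2. Identifying the limit.** Pass to a subsequence along which the left endpoint of $I_k$ tends to some $b\in[-\infty,\infty)$ and $P_k$ converges weakly to some $P_\infty$. The densities are uniformly bounded, so $G_k\to G_\infty$ everywhere. By the uniform tails, $S_k\to S_\infty$ pointwise.

The function $H_k(x)=e^{\lambda x}G_k(x)$ is log-concave, and $H_k(t_k')$ is bounded below. For fixed $x<x'$,
$$H_k(x')\ge H_k(x)^{1-\alpha_k}H_k(t_k')^{\alpha_k},\qquad\alpha_k=\frac{x'-x}{t_k'-x}\to0.$$
So $e^{\lambda x}G_\infty(x)$ is nondecreasing. By lower semicontinuity of KL divergence,
$$\mathrm{KL}(P_\infty\Vert\gamma_{(b,\infty)})\le\liminf D_k\le K.$$
Lemma 2 now gives $b=-\infty$, $P_\infty=P_*$ and $D_k\to K$.

**Step 3. Bounding the far tail.** Weak convergence says nothing at distance $t_k$, so we use the exact constraint $D_k\le K$ once more.

Eventually $I_k\supset[a,a+2\sigma]$, and $w\ge0$ outside that interval. By (10), $\int_{I_k}(e^w-1)\varphi\le-\kappa$, and therefore $\int e^wd\gamma_{I_k}\le e^{-K}$. The Donsker–Varadhan inequality gives $\mathbb E_{P_k}w\le D_k-K\le0$.

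By (9), this means $(\log S_k)'(a)\le-\lambda$. Since $S_k$ is log-concave, for all $x\ge a$,
$$S_k(x)\le S_k(a)e^{-\lambda(x-a)}=(\sigma^2T+o(1))e^{-\lambda x}.\tag{16}$$

We claim that for every sequence $x_k\to\infty$,
$$G_k(x_k)\le(T+o(1))e^{-\lambda x_k}.\tag{17}$$
Suppose that $H_k(x_k)\ge T'>0$ along a subsequence, and fix $Y>0$. Since $H_k$ is log-concave and $H_k(a)\to T$, we have $H_k\ge T'-o(1)$ on $[x_k-Y,x_k]$. Thus
$$S_k(x_k-Y)\ge(T'-o(1))\,e^{-\lambda(x_k-Y)}\int_0^Yye^{-\lambda y}\,dy.$$
Comparing with (16) and letting $Y\to\infty$ gives $T'\le T$. This proves (17).

**Step 4. Estimating $P_k(E_k)$.** Eventually $P_k([a,a+1])>P_k([a+1,a+2])$, so $p_k$ is nonincreasing on $[a+2,\infty)$. For $x\ge t'$, (17) gives
$$p_k(x)\le G_k(t'-1)\le Ce^{-\lambda t}.$$
If also $x\in E$, then
$$\varphi(x)\le f(x)<Ce^{-\lambda t}/\theta(t)=Cte^{-t^2/2},$$
so $x\ge t-o(1)$. By (17), the right part of $E$ has probability at most $(T+o(1))e^{-\lambda t}$.

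The left tail of $P_*$ is Gaussian, so we can fix $x_0$ with
$$P_*(X\le x_0-1)<e^{-2\lambda}P_*(X\le x_0).$$
The same inequality eventually holds for $P_k$. Log-concavity of $1-G_k$ then gives $P_k(X\le-t')=O(e^{-2\lambda t})$. Adding the two parts completes the proof. ∎

## Appendix C. Proof of Corollary 1

The log-concave row follows from Theorem 2 and Proposition 1. For the other rows, let $F=\pm L$. The estimates (5) and (7) do not involve $P$, so they remain valid.

**Gaussian $P$.** After a rotation, $P=\bigotimes_i\mathcal N(m_i,v_i)$ with
$$\sum_i(m_i^2+v_i-1-\log v_i)\le2K.$$
In particular, $v_i\in[e^{-1-2K},W]$. Fix $0<\zeta<1/W$, and allow constants to depend on $\zeta$. Put $\alpha=1/(1-\zeta)$ and $q_i=\alpha-(\alpha-1)v_i$. The $q_i$ are bounded away from zero, and
$$\log\mathbb E_{\mathcal N}\Bigl(\frac{dP}{d\mathcal N}\Bigr)^\alpha=\sum_i\Bigl[\frac{1-\alpha}2\log v_i-\frac12\log q_i+\frac{\alpha(\alpha-1)m_i^2}{2q_i}\Bigr].$$
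Each summand is at most $C(m_i^2+(v_i-1)^2)$, so the sum is at most $C$. Hölder's inequality gives $P(A)\le C\mathcal N(A)^\zeta$. By (5) and (7),
$$\mathbb E_PF_+\le C\int_0^1\min(1,7\epsilon/s^2)^\zeta\,ds+C\int_0^\infty e^{-\zeta(t+u)^2/2}h'(u)\,du.$$
The second term is at most $\epsilon^{\zeta-o(1)}$. Note that $W<2$ exactly when $K<(1-\log2)/2$.

If $W<2$, choose $\zeta>1/2$, and the bound is $O(\sqrt\epsilon)$. The mean-shift example of [3] matches it: $P=\mathcal N(\sqrt{2K},1)$ and $R=\mathcal N(\sqrt{2\epsilon},1)$ give $\Delta=2\sqrt{K\epsilon}-\epsilon$.

If $W\ge2$, the first term is $O(\epsilon^\zeta)$. Letting $\zeta\uparrow1/W$ gives the upper bound. For the lower bound, take $P=\mathcal N(0,W)$ and $R$ from example (c) of Proposition 1. Then
$$|\Delta|\ge\frac\beta2\bar\Phi\Bigl(\frac{\tau'+1}{\sqrt W}\Bigr)-o(\epsilon)=\epsilon^{1/W+o(1)}.$$

**Arbitrary $P$.** Fix $\beta'>\beta$. For small $\epsilon$, (7) gives $h(u)\le\beta'(1+u^2/2)$. Hence
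$$\mathbb E_{\mathcal N}e^{F_+/\beta'}\le e^{h(0)/\beta'}+C\int_0^\infty(1+u)e^{-t^2/2-tu}\,du=1+o(1).$$
The Donsker–Varadhan inequality yields $\mathbb E_PF_+\le\beta'K+o(1)$, and we let $\beta'\downarrow\beta$.

Conversely, fix $R$ from example (c), and let
$$P=(1-2K/m^2)\,\mathcal N(0,1)+(2K/m^2)\,\mathcal N(m,1).$$
By convexity, $\mathrm{KL}(P\Vert\mathcal N)\le K$. As $m\to\infty$, we have $-\Delta(P,R)\to\mathrm{KL}(\mathcal N\Vert R)+\beta K\ge\beta K$. ∎
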